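# A Note on the Number of Directions Needed to Test Isotonicity in the Parametric Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danao showed that the parametric linear complementarity problem $w=Mz+\alpha p$, $w\ge0$, $z\ge0$, $w^Tz=0$, $\alpha\ge0$ has isotone complementary solutions for every $p$ iff $M$ is a P-matrix. This paper replaces "every $p$" by $n^2-n+2$ directions that depend continuously on the $n\times n$ matrix $M$. One such direction is enough when no principal minor of $M$ vanishes. Any list of continuous directions that is valid for all $M$ has at least $n^2-O(n^{3/2})$ members, so the least number is asymptotic to $n^2$. If the directions are polynomials of degree at most $d$ in the entries of $M$, where $1\le d\le n$ and $n\ge2$, then at least $2^{n-d-1}$ are needed. For rational $M$, a valid list can be computed in polynomial time iff $\mathsf P=\mathsf{NP}$.

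**Keywords.** Parametric linear complementarity problem; isotone complementary solutions; P-matrices; finite test sets

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. A *complementary solution*, or simply a solution, of the linear complementarity problem LCP$(q,M)$ is a pair $(w;z)$ with

$$w=Mz+q,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0. \tag{1}$$

Moving $q$ in a direction $p$ produces the problems LCP$(q+\alpha p,M)$, $\alpha\ge0$, which together form the parametric problem PLCP$(q+\alpha p,M)$. Motivated by structural mechanics, Maier [13] asked when $z$ increases with $\alpha$. Cottle [3] answered the question for P-matrices, that is, matrices whose principal minors are all positive. Kaneko [10] and Megiddo [14] went on to treat wider classes, for which solutions need not be unique. We use Kaneko's terminology.

**Definition 1.1.** Let $T$ be the set of $\alpha\ge0$ for which the LCP$(q+\alpha p,M)$ is solvable. A *complementary map* assigns to each $\alpha\in T$ the $z$-part of some solution. The PLCP$(q+\alpha p,M)$ has *isotone complementary solutions* if every coordinate of every complementary map is nondecreasing on $T$.

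For an arbitrary matrix, the case $q=0$ was settled by Danao.

**Theorem 1.1.** (Danao [5]) $M$ is a P-matrix iff, for all $p\in\mathbb R^n$, the PLCP$(0+\alpha p,M)$ has isotone complementary solutions.

Danao [6] later studied nonzero starting points $q\ge0$. Here we keep $q=0$ and ask how many directions $p$ the theorem really requires.

**Definition 1.2.** Maps $p^1,\dots,p^N:\mathbb R^{n\times n}\to\mathbb R^n$ form a *test list* if, for every $M$, the matrix $M$ is a P-matrix exactly when each PLCP$(0+\alpha p^i(M),M)$ has isotone complementary solutions. The least length of a test list of continuous maps is denoted by $\tau(n)$.

Some regularity of the maps must be required, since otherwise a single map could choose an offending direction whenever there is one.

Isotonicity at $q=0$ is essentially uniqueness of solutions (Lemma 3.1), and finite tests for uniqueness have been sought before. Murty [15] stated that $M$ is a P-matrix iff the LCP$(p,M)$ has a unique solution for the $4n+1$ vectors given by the columns of $\pm I$ and $\pm M$ and the vector of ones. Tamir [21] and Kostreva [12] proposed shorter lists. However, Mohan and Sridhar [16] showed that the characterizations of Murty and Tamir are incorrect for $n>3$. We know of no valid list of polynomial length in the literature.

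The main result of this paper, Theorem 3.1, is that

$$n^2-O(n^{3/2})\ \le\ \tau(n)\ \le\ n^2-n+2.$$

The upper bound strengthens Theorem 1.1, and the lower bound shows that the strengthening is asymptotically the best possible with continuous directions. Moreover, a single continuous direction serves all matrices without a vanishing principal minor.

Our directions are built from the principal minors, so they do not give a fast recognition algorithm. Two further results explain why simpler directions will not do. For $n\ge2$ and $1\le d\le n$, a test list of polynomial maps of degree at most $d$ has at least $2^{n-d-1}$ members (Theorem 3.2). For rational matrices, a valid list can be generated in polynomial time iff $\mathsf P=\mathsf{NP}$ (Theorem 3.3). All three theorems also hold for the uniqueness tests of [15] (Remark 3.1).

Several ideas are borrowed. Assembling a selection one dimension at a time is a familiar device in topological complexity (Farber [8]), and Lemma 3.4 is in the spirit of Hertling's levels of discontinuity [9]. The count at the end of Theorem 3.2 resembles Erdős's bound for two-colouring hypergraphs [7]. The matrices in Theorem 3.3 adapt constructions of Nemirovskii [18], Coxson [4] and Rump [19]. Coxson proved that recognizing P-matrices is co-NP-complete.

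## 2. Further Definitions, Notations, and Previous Results

We write $[n]=\{1,\dots,n\}$, $e$ for a vector of ones, and $J\triangle K$ for the symmetric difference of two sets. The entries of $M$ are $m_{ij}$ and its $j$th column is $M_j$. For $J\subseteq[n]$, put $\mu_J=\mu_J(M)=\det M_{JJ}$, with $\mu_\emptyset=1$. The vector of all $2^n$ principal minors is $\mu(M)$. The matrix $M$ is a *$P_0$-matrix* if $\mu(M)\ge0$, and it is *nondegenerate* if no $\mu_J$ is zero.

Let $A(J)$ be the matrix whose $j$th column is $-M_j$ for $j\in J$ and $I_j$ for $j\notin J$. Its complementary cone is $\mathrm{Pos}[A(J)]=\{A(J)y\mid y\ge0\}$. A solution of the LCP$(p,M)$ is *induced by* $A(J)$ if $w_j=0$ for $j\in J$ and $z_j=0$ for $j\notin J$. Its *coordinate vector* $y$ has $y_j=z_j$ on $J$ and $y_j=w_j$ off $J$. In this way the solutions induced by $A(J)$ correspond bijectively to the vectors $y\ge0$ with $A(J)y=p$.

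The null vectors $v$ of $A(J)$ are obtained from the vectors $z$ supported on $J$ with $M_{JJ}z_J=0$, by setting

$$v_j=z_j\quad(j\in J),\qquad v_j=(Mz)_j\quad(j\notin J). \tag{2}$$

A direction $p$ is called *bad for $M$* if the PLCP$(0+\alpha p,M)$ does not have isotone complementary solutions.

**Definition 2.1.** A $P_0$-matrix is *separated* if the following conditions hold for each $J$ with $\mu_J=0$.

(i) The kernel of $A(J)$ is spanned by one vector $v^J$, which has both a positive and a negative entry.

(ii) For each $K\ne J$ with $\mu_K=0$, the vector $v^J$ has both a positive and a negative entry on $J\triangle K$.

We shall rely on four known results.

**Theorem 2.1.** (Samelson, Thrall and Wesler [20]; Murty [17]) For a P-matrix $M$, every LCP$(q,M)$ has exactly one solution.

**Theorem 2.2.** (Bochnak, Coste and Roy [2, Sections 2.2 and 2.8]) Let $S$ be a nonempty semialgebraic set. Its closure $\overline S$ is semialgebraic, $\dim\overline S=\dim S$, and $\dim(\overline S\setminus S)<\dim S$. The image of $S$ under a polynomial map is semialgebraic and has dimension at most $\dim S$.

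**Theorem 2.3.** (Aganagić and Cottle [1]) If $M$ is a $P_0$-matrix and the LCP$(0,M)$ has only the zero solution, then every LCP$(q,M)$ is solvable.

**Theorem 2.4.** (Karp [11]) Given a vector $g$ of positive integers, it is NP-complete to decide whether $g^Ty=0$ for some vector $y$ with entries $\pm1$.

## 3. The Main Result

The first lemma isolates the scaling argument used in [5].

**Lemma 3.1.** (a) If the LCP$(p,M)$ has two solutions, then $p$ is bad for $M$.

(b) If the LCP$(0,M)$ has only the zero solution and the LCP$(p,M)$ has at most one solution, then $p$ is not bad for $M$.

*Proof.* For $\alpha>0$, the solutions of the LCP$(\alpha p,M)$ are those of the LCP$(p,M)$ multiplied by $\alpha$.

In (a), label the two solutions so that $z_k>z'_k$ for some $k$. The complementary map equal to $\alpha z$ for $\alpha\le1$ and to $\alpha z'$ for $\alpha>1$ is not isotone. In (b), either $T=\{0\}$, or the only complementary map is $\alpha\mapsto\alpha z$ for a fixed $z\ge0$. □

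In particular, by Theorem 2.1, a P-matrix has no bad direction. The next lemma is a polynomial form of the classical construction of two solutions from a vector whose signs are reversed by $M$.

**Lemma 3.2.** For $J\subseteq[n]$ and $k\in[n]\setminus J$, there is a polynomial map $p^{J,k}$ such that the LCP$(p^{J,k}(M),M)$ has two solutions whenever $\mu_J>0\ge\mu_{J\cup\{k\}}$.

*Proof.* Define $\xi$ by $\xi_J=-\mathrm{adj}(M_{JJ})M_{Jk}$, $\xi_k=\mu_J$, and $\xi_i=0$ otherwise. Put $\eta=M\xi$. Then $\eta_J=0$, and the bordered determinant formula gives $\eta_k=\mu_{J\cup\{k\}}$. Set

$$z_i=1+\xi_i^2\ \ (i\in J),\qquad z_k=\mu_J,\qquad w_i=1+\eta_i^2\ \ (i\notin J\cup\{k\}),$$

with all other entries of $z$ and $w$ equal to zero. Let $p^{J,k}(M)=w-Mz$.

Under the stated hypothesis, $(w;z)$ is a solution. So is $(w-\eta;z-\xi)$, because $1+x^2-x>0$ for all real $x$, $z_k-\xi_k=0$, and $w_k-\eta_k=-\mu_{J\cup\{k\}}\ge0$. The two solutions differ since $\xi_k>0$. □

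The remaining three lemmas prepare the lower bound.

**Lemma 3.3.** Let $M$ be separated. Then the LCP$(0,M)$ has only the zero solution. If $p$ is bad for $M$, there is a set $J$ with $\mu_J=0$ such that

(a) $A(J)$ induces two distinct solutions of the LCP$(p,M)$;

(b) $p\notin\mathrm{Pos}[A(K)]$ for every $K\ne J$ with $\mu_K=0$.

*Proof.* We first show that any two distinct solutions $(w;z)$ and $(w';z')$ of the same problem are induced by a common $A(J)$ with $\mu_J=0$. Put $\xi=z-z'\ne0$ and $\eta=w-w'=M\xi$. Complementarity gives $\xi_i\eta_i\le0$, so there are numbers $\theta_i\in[0,1]$ with

$$\theta_i\eta_i+(1-\theta_i)\xi_i=0.$$

Choose $\theta_i=1/2$ whenever $\xi_i=\eta_i=0$. With $\Theta=\mathrm{diag}(\theta_i)$, the matrix $\Theta M+I-\Theta$ annihilates $\xi$. Expanding its determinant by rows gives

$$0=\sum_{K\subseteq[n]}\mu_K\prod_{i\in K}\theta_i\prod_{i\notin K}(1-\theta_i).$$

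The weights multiplying the minors are nonnegative and sum to one. Hence $\mu_K=0$ for every $K$ of positive weight.

If some $\theta_i$ lay in $(0,1)$, two such sets would differ only in $i$, contrary to Definition 2.1(ii). Thus $\theta$ is the indicator vector of a set $J$ with $\mu_J=0$. For $i\in J$ we have $\eta_i=0\ne\xi_i$, so one of $z_i,z'_i$ is positive and $w_i=w'_i=0$. In the same way, $z_i=z'_i=0$ for $i\notin J$. This proves the assertion.

A nonzero solution of the LCP$(0,M)$ would now give a nonzero, nonnegative null vector of a singular $A(J)$, contrary to Definition 2.1(i). Therefore, by Lemma 3.1(b), a bad $p$ has two solutions, and (a) follows.

For (b), we note the following fact.

(∗) If $L\ne J$ and $\mu_L=0$, no solution induced by $A(J)$ is also induced by $A(L)$.

Indeed, the coordinate vector $y$ of such a solution would vanish on $J\triangle L$. By (a), there is another coordinate vector $y+\lambda v^J\ge0$ with $\lambda\ne0$. This is impossible because $v^J$ takes both signs on $J\triangle L$.

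Suppose that $A(K)$ induces a solution, where $K\ne J$ and $\mu_K=0$. By (∗), this solution differs from any chosen solution induced by $A(J)$. The two are therefore induced by a common singular $A(L)$. Applying (∗) to the chosen solution gives $L=J$. Applying it to the other solution then gives a contradiction. □

**Lemma 3.4.** Let $\mathcal S$ be a family of $r$ subsets of $[n]$, and let $\rho>0$. Suppose that $s\mapsto M(s)$ is a continuous map from $[0,\rho)^{\mathcal S}$ into the separated matrices, and that

$$\mu_J(M(s))=0\iff J\in\mathcal S\text{ and }s_J=0.$$

Then $\tau(n)\ge r$.

*Proof.* Suppose that $A(K)$ has no nonzero, nonnegative null vector and that $p\notin\mathrm{Pos}[A(K)]$. Then $p$ stays outside the cone under small changes of $p$ and $M$. Otherwise, a sequence of coordinate vectors would either have a convergent subsequence, placing $p$ in the cone, or yield a nonzero, nonnegative null vector after normalization.

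Take a continuous test list. Call a member $p^i$ *spent at $s$* if $p^i(M(s))$ lies outside $\mathrm{Pos}[A(K)]$ for every $K\in\mathcal S$ with $s_K=0$, the cones being those of $M(s)$. We show by induction that, for $c=0,\dots,r$, there is an $s$ with exactly $c$ positive coordinates at which at least $c$ members are spent. For $c=0$, take $s=0$.

Let $s$ be such a point with $c<r$. Since $M(s)$ is not a P-matrix, some $p^i(M(s))$ is bad. Let $J$ be given by Lemma 3.3. By part (a) of that lemma, $p^i$ is not spent at $s$.

Now increase $s_J$ slightly from zero. By the first paragraph and Definition 2.1(i), the spent members remain spent. By the same argument and Lemma 3.3(b), $p^i$ becomes spent as well. This completes the induction, and $c=r$ gives the result. □

**Lemma 3.5.** Put $k=\lceil\sqrt n\,\rceil$, $\ell=\lceil\log_2n\rceil$ and $m=n-k-4\ell$. If $m\ge k\ge2$, the hypothesis of Lemma 3.4 holds for some $r\ge m(m-\lceil m/k\rceil)$.

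*Proof.* The construction provides one vanishing minor for each of almost all the entries of $M$. Two small sets of indices, $X$ and $Y$, record the row and the column of that entry.

*Step 1. The index sets.* Partition $[n]$ into $F,Q,X,Y$, with $|F|=k$, $|Q|=m$ and $|X|=|Y|=2\ell$. Put $H=Q\cup X\cup Y$. Split $Q$ into blocks $Q_a$, $a\in F$, each of size at most $\lceil m/k\rceil$.

Since $\binom{2\ell}{\ell}\ge2^\ell\ge m$, we can assign distinct $\ell$-element subsets $X_i\subset X$ to the indices $i\in Q$, and likewise distinct $\ell$-element subsets $Y_i\subset Y$.

Let $\Pi$ be the set of ordered pairs $(i,j)$ of elements of $Q$ lying in different blocks. Then $r=|\Pi|\ge m(m-\lceil m/k\rceil)$. For $(i,j)\in\Pi$ with $i\in Q_a$, put

$$L_{ij}=\{i,j\}\cup X_i\cup Y_j,\qquad J_{ij}=\{a\}\cup L_{ij}.$$

The family $\mathcal S$ consists of the $r$ distinct sets $J_{ij}$.

*Step 2. The matrices.* Let $G$ be the $F\times F$ matrix with $0$ on the diagonal, $1$ above it and $-2$ below it. Consider a principal submatrix $G'$ of order $c\ge1$. The function $\det(G'+xee^T)$ is affine in $x$. It equals $(-1)^c$ at $x=-1$ and $2^c$ at $x=2$. Hence

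$$\det G'=\tfrac13\left(2^c+2(-1)^c\right),$$

which is positive for $c\ge2$.

For each $a\in F$, split $H$ into

$$C_a=Q_a\cup Y,\qquad B_a=(Q\setminus Q_a)\cup X.$$

Let row $a$ of the $F\times H$ matrix $U$ be the indicator vector of $C_a$. Let column $a$ of the $H\times F$ matrix $V$ be the indicator vector of $B_a$. Let each row of the $F\times H$ matrix $W$ be $2\ell-1$ times the indicator vector of $Q$.

For $t\in\mathbb R^\Pi$, define the $H\times H$ matrix $E=E(t)$ by

- $E_{ix}=-2$ if $x\in X_i$, and $E_{ix}=2$ otherwise, for $i\in Q$ and $x\in X$;
- $E_{yj}=-2$ if $y\in Y_j$, and $E_{yj}=2$ otherwise, for $y\in Y$ and $j\in Q$;
- $E_{ij}=t_{ij}$ for $(i,j)\in\Pi$.

All other entries of $E$ are zero. With the blocks ordered as $F,H$, put

$$M(\varepsilon,t)=\begin{bmatrix}G+2\varepsilon^2I&\varepsilon(U-\varepsilon W)\\ V-\varepsilon W^T&I+\varepsilon E(t)\end{bmatrix}.$$

*Step 3. The minors.* At $\varepsilon=0$ the matrix is block triangular. Consequently, for $(\varepsilon,t)$ near $(0,0)$, we have $\mu_J>0$ whenever $|J\cap F|\ne1$.

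Let $J=\{a\}\cup L$ with $a\in F$ and $L\subseteq H$. We use the identities

$$\mu_J=\det M_{LL}\,\left(m_{aa}-M_{aL}M_{LL}^{-1}M_{La}\right),\qquad M_{LL}^{-1}=I-\varepsilon E_{LL}+O(\varepsilon^2).$$

Since $C_a$ and $B_a$ partition $H$, we have $U_{aL}V_{La}=0$ and

$$W_{aL}V_{La}+U_{aL}(W^T)_{La}=(2\ell-1)|L\cap Q|.$$

It follows that $\mu_J=\varepsilon^2f_J(\varepsilon,t)$, where $f_J$ is a polynomial and

$$f_J(0,t)=2+(2\ell-1)|L\cap Q|+\sum_{u\in L\cap C_a}\ \sum_{u'\in L\cap B_a}E_{uu'}.$$

Write $L'=L\cap Q_a$ and $L''=L\cap(Q\setminus Q_a)$. Substituting the entries of $E$ gives

$$f_J(0,t)=2+\sum_{i\in L'}\bigl(2|(L\cap X)\triangle X_i|-1\bigr)+\sum_{j\in L''}\bigl(2|(L\cap Y)\triangle Y_j|-1\bigr)+\sum_{i\in L',\,j\in L''}t_{ij}. \tag{3}$$

In each of the first two sums, at most one term equals $-1$, and all other terms are at least $1$. Thus $f_J(0,0)\ge0$, with equality exactly when $J\in\mathcal S$. Moreover, $f_{J_{ij}}(0,t)=t_{ij}$.

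By the implicit function theorem, the equations

$$f_{J_{ij}}(\varepsilon,t)=s_{ij},\qquad (i,j)\in\Pi,$$

have a continuous solution $t=t(\varepsilon,s)$ near $(0,0)$, with $t(0,0)=0$. Fix small $\varepsilon>0$ and $\rho>0$, and put $M(s)=M(\varepsilon,t(\varepsilon,s))$ for $s\in[0,\rho)^\Pi$. Then $\mu_{J_{ij}}(M(s))=\varepsilon^2s_{ij}$, and every other principal minor is positive.

*Step 4. Separation.* Suppose that $s_{ij}=0$, where $i\in Q_a$, and write $J=J_{ij}$ and $L=L_{ij}$. Since $M_{LL}$ is nonsingular, the kernel of $M_{JJ}$ is spanned by the vector with

$$z_a=1,\qquad z_L=-M_{LL}^{-1}M_{La}=-V_{La}+O(\varepsilon).$$

By (2), the corresponding null vector of $A(J)$ satisfies

$$v^J_u=-1+O(\varepsilon)\quad(u\in B_a\cap J),\qquad v^J_u=1+O(\varepsilon)\quad(u\in B_a\setminus J). \tag{4}$$

These estimates are uniform in $s$. For small $\varepsilon$, the vector $v^J$ is therefore negative on $X_i$ and positive on $X\setminus X_i$, which gives Definition 2.1(i).

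Let $K=J_{i'j'}\ne J$. By (4), it suffices to find elements of $B_a$ in both $J\setminus K$ and $K\setminus J$. If $i'\ne i$, take elements of $X_i\setminus X_{i'}$ and $X_{i'}\setminus X_i$. Both sets are nonempty because $X_i$ and $X_{i'}$ are distinct and of equal size. If $i'=i$, take $j$ and $j'$. Hence $M(s)$ is separated. □

**Theorem 3.1.** For every $n\ge1$, there are continuous maps $p^0,\dots,p^{n^2-n+1}:\mathbb R^{n\times n}\to\mathbb R^n$ with the following properties.

(a) $M$ is a P-matrix iff the PLCP$(0+\alpha p^i(M),M)$ has isotone complementary solutions for $i=0,\dots,n^2-n+1$.

(b) A nondegenerate $M$ is a P-matrix iff the PLCP$(0+\alpha p^0(M),M)$ has isotone complementary solutions.

The maps may be chosen semialgebraic, or alternatively of class $C^\infty$. Every continuous test list has at least $n^2-O(n^{3/2})$ members. In particular, $\tau(n)/n^2\to1$.

*Proof.* The lower bound follows from Lemmas 3.4 and 3.5, since $m=n-O(\sqrt n)$ and $\lceil m/k\rceil=O(\sqrt n)$. It remains to construct the maps.

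Put $D=n^2-n+1$, and let $\Gamma_0\subseteq\mathbb R^{2^n}$ be the closure of $\mu(\mathbb R^{n\times n})$. The matrices with $m_{12},\dots,m_{1n}\ne0$ are dense. Each of them is diagonally similar to a matrix with $m_{12}=\dots=m_{1n}=1$, and diagonal similarity preserves principal minors. Hence $\Gamma_0$ is the closure of a polynomial image of $\mathbb R^D$. By Theorem 2.2, $\dim\Gamma_0\le D$.

For each sign vector $\sigma\in\{-1,0,1\}^{2^n}$, let $R_\sigma$ be the set of points of $\mathbb R^{2^n}$ having those signs. Given the closed semialgebraic set $\Gamma_i$, define

$$\Gamma_{i+1}=\bigcup_\sigma\left(\overline{\Gamma_i\cap R_\sigma}\setminus R_\sigma\right).$$

This is the set of points of $\Gamma_i$ at which the sign vector, restricted to $\Gamma_i$, is not locally constant. It is therefore closed. By Theorem 2.2, it is semialgebraic, and its dimension is smaller than that of $\Gamma_i$ when $\Gamma_i\ne\emptyset$. Consequently $\Gamma_{D+1}=\emptyset$.

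Let $\Sigma$ be the set of sign vectors of $\mu(M)$ as $M$ ranges over the matrices that are not P-matrices. For $\sigma\in\Sigma$, choose a minimal set $K$ with $\sigma_K\le0$. It is nonempty because $\mu_\emptyset=1$. Choose $k\in K$, and let $\pi^\sigma=p^{K\setminus\{k\},k}$ be the map of Lemma 3.2.

Choose a continuous function $\varphi_{i,\sigma}\ge0$ whose zero set is $\overline{\Gamma_i\setminus R_\sigma}$. The distance to this set, or the constant $1$ if the set is empty, is a semialgebraic choice. A $C^\infty$ choice also exists, since every closed subset of Euclidean space is the zero set of a nonnegative $C^\infty$ function. Define

$$p^i(M)=\sum_{\sigma\in\Sigma}\varphi_{i,\sigma}(\mu(M))\,\pi^\sigma(M),\qquad i=0,\dots,D. \tag{5}$$

A P-matrix has no bad direction. Suppose that $M$ is not a P-matrix, and let $\sigma$ be the sign vector of $\mu(M)$. There is an $i\le D$ with $\mu(M)\in\Gamma_i\setminus\Gamma_{i+1}$.

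The sign vector is constant on $\Gamma_i$ near $\mu(M)$, so $\varphi_{i,\sigma}(\mu(M))>0$. For $\sigma'\ne\sigma$, we have $\mu(M)\in\Gamma_i\setminus R_{\sigma'}$, so $\varphi_{i,\sigma'}(\mu(M))=0$. Thus $p^i(M)$ is a positive multiple of $\pi^\sigma(M)$. By Lemma 3.2, the LCP$(p^i(M),M)$ has two solutions, and by Lemma 3.1, $p^i(M)$ is bad. This proves (a).

If $M$ is nondegenerate, the sign vector is constant on a whole neighbourhood of $\mu(M)$. Then $\mu(M)\notin\Gamma_1$, so $i=0$ in the argument above. This proves (b). □

The next two theorems restrict the form that a short list can take.

**Theorem 3.2.** Let $n\ge2$ and $1\le d\le n$. A test list of polynomial maps of degree at most $d$ has at least $2^{n-d-1}$ members.

*Proof.* We consider only sets $J\supseteq[d]$. Say that a member $p$ of the list is *adapted to $J$* if the polynomial $\mu_J$ divides every entry of $\mathrm{adj}(M_{JJ})\,p(M)_J$. In that case, define polynomial vectors by

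$$z^J_J=-\mathrm{adj}(M_{JJ})\,p(M)_J/\mu_J,\qquad z^J_i=0\ \ (i\notin J),\qquad w^J=p(M)+Mz^J.$$

Then $w^J$ vanishes identically on $J$, and $\deg z^J\le d-1$.

*Step 1. The pair $(w^J;z^J)$ does not depend on $J$.* Suppose that $p$ is adapted to both $J$ and $K$. Then $\zeta=z^J-z^K$ satisfies

$$\sum_jm_{ij}\zeta_j=0,\qquad i=1,\dots,d.$$

Split $\zeta$ into components that are homogeneous in each of the first $d$ rows of $M$ separately. Every component satisfies the same equations. Having degree less than $d$, a component is independent of some row $i\le d$, and the $i$th equation forces it to vanish. Thus $\zeta=0$.

Write $(w;z)$ for the common pair, and let $Z(p)$ be the set of indices $i$ for which both $w_i$ and $z_i$ are the zero polynomial. For $i\notin Z(p)$, the pair determines whether $i\in J$. Hence $p$ is adapted to at most $2^{|Z(p)|}$ sets $J$.

*Step 2. For each $J$ and each nonconstant $\sigma\in\{\pm1\}^n$, some member $p$ is adapted to $J$ and has $\sigma$ constant on $Z(p)$.* Let $\xi$ equal $\sigma/\sqrt{|J|}$ on $J$ and zero elsewhere. Let $\eta$ equal $\sigma$ off $J$ and zero on $J$. Put

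$$M^0=I-\xi\xi^T+\eta\xi^T-\xi\eta^T.$$

Then $M^0\xi=\eta$ and $x^TM^0x=x^Tx-(\xi^Tx)^2\ge0$, so $M^0$ is a $P_0$-matrix. A null vector of $M^0_{KK}$, extended by zeros, must be a multiple of $\xi$. This forces $J\subseteq K$ and $\eta_K=0$, that is, $K=J$. Thus $\mu_J$ is the only vanishing principal minor of $M^0$. The kernel of $A(J)$ is spanned by $\xi+\eta$, whose sign vector is $\sigma$.

Fix $j\in J$. Since $\mu_{J\setminus\{j\}}(M^0)>0$, the hypersurface $\mu_J=0$ is, near $M^0$, the graph of $m_{jj}$ as a rational function of the other entries. On a small enough piece of this graph, every matrix is separated, has only $\mu_J$ as a vanishing principal minor, and has a null vector $v^J$ with signs $\sigma$.

The polynomial $\mu_J$ is irreducible and has degree one in $m_{jj}$. Division with respect to $m_{jj}$ shows that a polynomial not divisible by $\mu_J$ restricts to a nonzero rational function on the graph. We can therefore choose $M$ in this piece so that $\mathrm{adj}(M_{JJ})\,p(M)_J\ne0$ for every member $p$ not adapted to $J$.

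Some member $p$ is bad for this $M$. By Lemma 3.3, $A(J)$ induces two solutions. In particular, $p(M)_J$ lies in the range of the singular matrix $M_{JJ}$ and is annihilated by its adjugate. So $p$ is adapted to $J$.

Evaluating its polynomial pair at $M$ gives a vector $y^0$ that satisfies $A(J)y^0=p(M)$ and vanishes on $Z(p)$. At least one of the two solutions has coordinate vector $y^0+\lambda v^J\ge0$ with $\lambda\ne0$. Hence $\sigma$ is constant on $Z(p)$.

*Step 3. Counting.* There are $2^{n-d}(2^n-2)$ pairs $(J,\sigma)$. A member with $|Z(p)|=c\ge1$ serves at most

$$2^c\left(2^{n-c+1}-2\right)\le2(2^n-2)$$

of them. A member with $c=0$ serves at most $2^n-2$. The bound follows. □

**Theorem 3.3.** The following statements are equivalent.

(a) Some polynomial-time algorithm, given a rational square matrix $M$, outputs a list of rational directions that contains a bad one whenever $M$ is not a P-matrix.

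(b) $\mathsf P=\mathsf{NP}$.

*Proof.* (b) ⇒ (a). Under (b), we can find in polynomial time a set $K$ with $\mu_K\le0$, if there is one. Adding its elements one at a time to the empty set gives $J$ and $k$ with $\mu_J>0\ge\mu_{J\cup\{k\}}$. Output $p^{J,k}(M)$. If there is no such $K$, output the zero vector.

(a) ⇒ (b). Let $g\in\mathbb Z^m$ be positive. Put

$$B=I-\frac{gg^T}{g^Tg},\qquad R=\begin{bmatrix}0&B\\ \frac1m ee^T&0\end{bmatrix}.$$

For $x,y\in\{\pm1\}^m$, a Schur complement computation gives

$$\det\bigl(I+R\,\mathrm{diag}(x,y)\bigr)=1-x^TBy/m. \tag{6}$$

Since $B$ is an orthogonal projection, (6) is nonnegative, and it vanishes exactly when $x=y$ and $g^Ty=0$. In particular, $\det(I+R)>0$. Define

$$M=(I+R)^{-1}(I-R).$$

The product $\det(I+R)\,\mu_K(M)$ equals (6) when the vector $(x,y)$ is $-1$ on $K$ and $1$ elsewhere. Thus $M$ is a $P_0$-matrix, and it is a P-matrix iff $g^Ty\ne0$ for all $y\in\{\pm1\}^m$.

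The substitution $u=w-z$ turns the LCP$(p,M)$ into the equation $u+R|u|=b$, where $b=(I+R)p$. Split $u=(u',u'')$ and $b=(b',b'')$ into halves, and put $s=\|u'\|_1/m$. The equation becomes

$$u''=b''-se,\qquad u'=b'-B\,|b''-se|.$$

Its solutions therefore correspond bijectively to the fixed points of

$$\psi(s)=\frac1m\bigl\|\,b'-B\,|b''-se|\,\bigr\|_1 .$$

The entries of $b''$ cut the real line into at most $m+1$ open intervals. On each of them, $y=\mathrm{sign}(b''-se)$ is constant, and $\psi$ has Lipschitz constant at most

$$\|By\|_1/m\le\|By\|_2/\sqrt m.$$

This is less than $1$ unless $g^Ty=0$. If none of these sign vectors satisfies $g^Ty=0$, then $\psi$ is a contraction and the LCP$(p,M)$ has exactly one solution. This applies to $p=0$, for which the sign vectors are $\pm e$.

By Lemma 3.1(b), any bad $p$ consequently has a solution of $g^Ty=0$ among its at most $m+1$ sign vectors. Run the algorithm in (a) on $M$, and check these sign vectors for each output direction. This solves the problem of Theorem 2.4 in polynomial time. □

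**Remark 3.1.** Theorems 3.1–3.3 remain true if the test on a direction $p$ is that the LCP$(p,M)$ have exactly one solution. Indeed, the bad directions that we construct have two solutions. Every matrix used in a lower bound is a $P_0$-matrix whose homogeneous problem has only the zero solution. For such a matrix, the two tests agree by Theorem 2.3 and Lemma 3.1.

## 4. Conclusion

The characterization of P-matrices in [5] holds with a quadratic number of continuous directions, and $n^2$ is asymptotically the right number. Degenerate matrices are the only reason that more than one direction is needed. The lower bound persists even if $M$ is known to be a $P_0$-matrix, since its proof uses no other matrices.

A small example shows how few bad directions a degenerate matrix can have. Let $v=[1\ \ 1\ \ {-1}\ \ {-1}]^T$ and

$$M=4I-vv^T=\begin{bmatrix}3&-1&1&1\\-1&3&1&1\\1&1&3&-1\\1&1&-1&3\end{bmatrix}.$$

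Its proper principal minors are positive and its kernel is spanned by $v$, so it is separated. By Lemmas 3.1 and 3.3, the bad directions are exactly the vectors $-Mz$, $z\ge0$, for which $z_1,z_2>0$ or $z_3,z_4>0$. They all lie in the hyperplane $v^Tp=0$. They include $-e$, but none of $\pm I_j$, $\pm M_j$ or $e$. This is an instance of the failure of Murty's list found by Mohan and Sridhar [16]. Theorem 3.2 shows that any valid list of directions affine in $M$ must have exponential length.

Two questions remain open: the exact value of $\tau(n)$, and whether polynomial maps of unrestricted degree can form a test list of length $O(n^2)$.

## References

[1] M. Aganagić and R.W. Cottle, "A note on Q-matrices", *Mathematical Programming* 16, 374-377 (1979).

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin (1998).

[3] R.W. Cottle, "Monotone solutions of the parametric linear complementarity problem", *Mathematical Programming* 3, 210-224 (1972).

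[4] G.E. Coxson, "The P-matrix problem is co-NP-complete", *Mathematical Programming* 64, 173-178 (1994).

[5] R.A. Danao, "A note on isotone solutions of the parametric linear complementarity problem", Discussion Paper 9404, School of Economics, University of the Philippines (1994).

[6] R.A. Danao, "A note on the parametric linear complementarity problem", Discussion Paper 9607, School of Economics, University of the Philippines (1996).

[7] P. Erdős, "On a combinatorial problem", *Nordisk Matematisk Tidskrift* 11, 5-10 (1963).

[8] M. Farber, "Topological complexity of motion planning", *Discrete and Computational Geometry* 29, 211-221 (2003).

[9] P. Hertling, "Topological complexity with continuous operations", *Journal of Complexity* 12, 315-338 (1996).

[10] I. Kaneko, "Isotone solutions of parametric linear complementarity problems", *Mathematical Programming* 12, 48-59 (1977).

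[11] R.M. Karp, "Reducibility among combinatorial problems", *Complexity of Computer Computations*, edited by R.E. Miller and J.W. Thatcher, Plenum, New York, 85-103 (1972).

[12] M.M. Kostreva, "Finite test sets and P-matrices", *Proceedings of the American Mathematical Society* 84, 104-105 (1982).

[13] G. Maier, "Problem 72-7, A parametric linear complementarity problem", *SIAM Review* 14, 364-365 (1972).

[14] N. Megiddo, "On monotonicity in parametric linear complementarity problems", *Mathematical Programming* 12, 60-66 (1977).

[15] K.G. Murty, "On a characterization of P-matrices", *SIAM Journal on Applied Mathematics* 20, 378-384 (1971).

[16] S.R. Mohan and R. Sridhar, "A note on a characterization of P-matrices", *Mathematical Programming* 53, 237-242 (1992).

[17] K.G. Murty, "On the number of solutions to the complementarity problem and spanning properties of complementary cones", *Linear Algebra and its Applications* 5, 65-108 (1972).

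[18] A. Nemirovskii, "Several NP-hard problems arising in robust stability analysis", *Mathematics of Control, Signals, and Systems* 6, 99-105 (1993).

[19] S.M. Rump, "On P-matrices", *Linear Algebra and its Applications* 363, 237-250 (2003).

[20] H. Samelson, R.M. Thrall and O. Wesler, "A partition theorem for Euclidean n-space", *Proceedings of the American Mathematical Society* 9, 805-807 (1958).

[21] A. Tamir, "On a characterization of P-matrices", *Mathematical Programming* 4, 110-112 (1973).
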